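# Lower Bounds and Sublinear Sample Complexity for Deep ReLU Networks near Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained neural networks often stay close to their random initialization, which may explain why they generalize from fewer examples than parameters. For width $d$, inputs of norm $\sqrt d$ and unit margin, Daniely and Granot proved such a bound for smooth activations and for networks with one hidden layer. For deep ReLU networks, the known bounds in this setting are no better than the number of parameters, which is of order $d^2$.

We prove that ReLU networks of any fixed depth, with bounded spectral norms and within Frobenius distance $R$ of a Gaussian initialization, have sample complexity at most $R^2d^{5/3+o(1)}$. The bound remains valid when arbitrary fixed matrices are added to the initialization, and when some layers are frozen at arbitrary values. In this generality the exponent $5/3$ is optimal: we prove a lower bound of $d^{5/3-o(1)}$ at $R=1$. The upper bound comes from a multi-stage compression of the activation patterns, and the lower bound from a locally decodable code stored in nearly vanishing pre-activations.

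## 1 Introduction

A fully connected network of fixed depth and width $d$ has $\Theta(d^2)$ parameters. Standard training starts from Gaussian weights of variance $\Theta(1/d)$ and often moves them by much less than their Frobenius norm [17]. It is therefore natural to study all networks that have bounded spectral norms and lie within Frobenius distance $R$ of the initialization.

We use the scaling of Daniely and Granot [8]. Inputs have norm at most $\sqrt d$, as do points of $[-1,1]^d$, and the outputs must be controlled to constant accuracy. We call this the *standard scale*. Here spectrally-normalized bounds [2, 19] give sample complexity $\tilde O(d^2R^2)$, which does not improve on counting parameters.

Daniely and Granot [8] obtained $\tilde O(dR^2)$ for the sigmoid and softplus activations. They later covered all Lipschitz activations at depth two and left deeper networks open [9]. This paper studies two questions:

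- *Is the sample complexity of deep ReLU networks near a random initialization sublinear in the number of parameters?*
- *If so, what is the best exponent that random initialization of the trained layers can guarantee?*

**Table 1.** Sample complexity at the standard scale, for fixed depth, bounded spectral norms and $R\ge1$. The reference is the center of the Frobenius ball.

| Result | Activation | Depth | Reference | Sample complexity |
|---|---|---|---|---|
| **Lower bound (Theorem 1)** | ReLU | $\ge6$ | Gaussian trained layer, fixed frozen layers | $d^{5/3-o(1)}$ |
| Parameter counting [3] | ReLU | any | any | $\tilde O(d^2)$ |
| Bartlett et al. [2] | Lipschitz | any | any | $\tilde O(d^2R^2)$ |
| Daniely–Granot [8] | sigmoid, softplus | any | any | $\tilde O(dR^2)$ |
| Daniely–Granot [9] | Lipschitz | 2 | any | $\tilde O(dR^2)$ |
| **Ours (Theorem 3)** | ReLU | any | Gaussian part in each trained layer | $d^{5/3+o(1)}R^2$ |

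### 1.1 Main Results

By homogeneity, we may take inputs in the unit ball and measure outputs at a scale $\epsilon$. The standard scale is then $\epsilon=d^{-1/2}$. Let the Gaussian weights have variance $\nu^2/d$.

- For $\epsilon\le\nu$, we bound the sample complexity by $R^2(\epsilon^{-2}+d\nu^{-2/3}\epsilon^{-4/3})$, up to a subpolynomial factor. At the standard scale with constant $\nu$, this is sublinear in the number of parameters whenever $R\le d^{1/6-c}$ for some $c>0$. To our knowledge, it is the first such bound for deep ReLU networks.

- We show that the term $d\nu^{-2/3}\epsilon^{-4/3}$ is necessary, up to a subpolynomial factor, for $d^{-1/2}\le\epsilon\le\nu d^{-o(1)}$. The hard instance trains one Gaussian layer and keeps five fixed layers frozen.

The upper bound covers the usual case in which all layers are purely Gaussian and all are trained. Our lower bound does not cover that case, where the exponent could be smaller than $5/3$.

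### 1.2 Related Work

**Norm-based bounds.** Width-free bounds are known in terms of the Frobenius norms of the weights themselves [11, 12, 21]; see also [23] on joint Frobenius and operator norm constraints. At a Gaussian initialization these Frobenius norms are of order $\sqrt d$. Width-independence alone would also not answer our first question. A sample bound $\epsilon^{-p}$ equals $d^{p/2}$ at the standard scale, so it is sublinear only if $p<4$.

**Distance from initialization.** Nagarajan and Kolter [17] proposed this capacity measure and analyzed linear networks. Shallow nonlinear networks are treated in [9, 14, 15]. For deep ReLU networks, linearization at the initialization gives bounds in the lazy regime [6]. We allow $R\ge1$, where a constant fraction of the activations can change.

**Compression and noise stability.** Arora et al. [1] derive generalization from compression under noise-stability conditions on the network. Nagarajan and Kolter [18] control activation patterns under weight noise, at a price that grows as the pre-activations approach zero. We need neither condition. Adding a Gaussian to an arbitrary matrix follows the model of smoothed analysis [20].

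**Techniques.** Our error recursion is a Gaussian counterpart of the theorem of Bourdaud and Meyer [4] that $u\mapsto|u|$ is bounded on the Sobolev spaces $H^s$ for $0<s<3/2$. We do not use that theorem itself. Our selection of subspaces is related to adaptive sampling [10], and the final change of measure follows the proof of the dual Sudakov inequality [13]. The lower bound uses local decoding of Reed–Muller codes [22], and it encodes against known noise as in dirty-paper coding [7]. Locally decodable codes were used for counterexamples in Banach space geometry in [5].

## 2 Problem and Assumptions

Let $\rho(t)=\max\{t,0\}$ act coordinatewise. For $W_1,\dots,W_{L-1}\in\mathbb R^{d\times d}$ and $W_L\in\mathbb R^{1\times d}$, set

$$h_0(x)=x,\qquad z_l(x)=W_lh_{l-1}(x),\qquad h_l(x)=\rho(z_l(x)),\qquad f_W(x)=z_L(x).$$

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms. For a sample $X=(x_1,\dots,x_m)$, let $\|F\|_X^2=\frac1m\sum_a\|F(x_a)\|^2$. Constants $C$ depend only on the depth $L$ and the spectral bound $S$ below, and may change between occurrences. Our subpolynomial factor is

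$$\Gamma(t)=\exp\big(C\sqrt{\ln t\,\ln\ln t}\big)=t^{o(1)}.$$

### 2.1 Problem Setup

Let $\mathcal T\subseteq\{1,\dots,L\}$ be the set of trained layers.

**Assumption 1 (Initialization).** The matrices $A_1,\dots,A_L$ are fixed, and $0<\nu\le2$. For $l\in\mathcal T$, we have $W_l^0=A_l+\nu G_l/\sqrt d$, where all entries of the $G_l$ are independent standard Gaussians.

**Assumption 2 (Data).** Inputs satisfy $\|x\|\le1$, and the data are independent of the $G_l$.

**Definition 1 (Function class).** For $S,R\ge1$, the class $\mathcal F$ consists of all $f_W$ with

$$\|W_l\|\le S\ \text{ for all }l,\qquad W_l=A_l\ \text{ for }l\notin\mathcal T,\qquad \sum_{l\in\mathcal T}\|W_l-W_l^0\|_F^2\le R^2 .$$

He initialization is the case $A_l=0$ and $\nu=\sqrt2$, with all layers trained.

### 2.2 Complexity Metric

Let $\mathcal P_X(\epsilon)$ be the largest size of a subset of $\mathcal F$ whose pairwise $\|\cdot\|_X$-distances exceed $\epsilon$. It bounds the covering number at radius $\epsilon$.

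Points $x_1,\dots,x_D$ are *shattered with margin $\epsilon$* if, for every $\sigma\in\{\pm1\}^D$, some $f\in\mathcal F$ satisfies $\sigma_af(x_a)\ge\epsilon$ for all $a$.

## 3 Lower Bounds

**Theorem 1 (Shattering).** Let $L\ge6$, $S\ge7$, $R=1$ and $\mathcal T=\{1\}$. Let $d$ be sufficiently large and $d^{-1/2}\le\epsilon\le\nu/\Gamma(d)$. There are matrices with $A_1=0$ and $\|A_l\|\le1$, and a fixed set of at least

$$d\,\nu^{-2/3}\epsilon^{-4/3}/\Gamma(d)$$

points in the unit ball, such that $\mathcal F$ shatters this set with margin $\epsilon$ with probability at least $0.99$. (The proof is in Appendix A.)

**Consequence for learning.** Let $D$ be the number of these points. Take the uniform distribution on them, with labels fixed at random. A learner that sees at most $D/2$ examples has expected error at least $1/4$, even if it knows the initialization. The lower bound therefore applies to every learning rule.

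**Origin of the exponent.** Take $\nu=1$. Among $B$ first-layer neurons, one pre-activation typically lies within $1/(B\sqrt d)$ of zero, and moving it slightly stores one symbol. One input direction thus stores $d/B$ symbols at Frobenius cost $B^{-3/2}$. The stored signal has the same norm, so $\epsilon\approx B^{-3/2}$. A unit budget pays for $B^3$ directions, which gives $dB^2\approx d\epsilon^{-4/3}$ symbols.

**Consistency with prior works.** As $\nu$ decreases to $\epsilon$, the bound approaches the upper bound $\tilde O(d/\epsilon^2)$ of [2]. It does not conflict with [8, 9], because the construction uses both depth and the kink of the ReLU.

## 4 SCRAP: Successive Compression of ReLU Activation Patterns

Suppose that $\nu=1$ and the weights are known up to Gaussian noise of spectral norm about $s$. This costs about $dR^2/s^2$ nats and gives output error $s$, which is the classical bound. Once the activation patterns are fixed, however, the network is nearly affine in its weights, and affine classes have small entropy. So it is enough to describe the patterns.

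If pre-activations were spread out, a fraction $s$ of the signs would be wrong, each on a value of relative size $s$. The error would be $s^{3/2}$, which suggests $s=\epsilon^{2/3}$. But training can place many pre-activations exactly at zero. We show that this is possible only along a subspace of moderate dimension, and we describe the weights almost exactly on that subspace.

### 4.1 Linearized Networks

Fix a sample $X$ and $0<\epsilon\le\min\{1,\nu\}$. Represent a network by the vector $\theta$ that stacks $\sqrt d\,(W_l-A_l)$ for $l\in\mathcal T$. Write $W_l(\vartheta)$ for the weights belonging to a general vector $\vartheta$. The initialization is $\theta^0\sim N(0,\nu^2\mathrm{Id})$. Call $\theta$ *admissible* if it satisfies Definition 1, in which case $\|\theta-\theta^0\|^2\le dR^2$.

Let $\Lambda=\max\{\Lambda_0,\lceil\ln(dm/\epsilon)\rceil\}$, where the integer $\Lambda_0$ is large enough in terms of $L$ and $S$. Set

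$$\kappa=e^{\sqrt{\Lambda\ln\Lambda}},\qquad s_i=\nu\kappa^{-i},\qquad e_i=\nu\kappa^{-3i/2},\qquad \tau=e^{-3\Lambda},\qquad \eta=\Lambda^5/\kappa .$$

Let $I$ be the least integer with $\kappa^{8L}e_I\le\epsilon/4$, and put

$$K_0=\lceil\Lambda^3dR^2/s_I^2\rceil,\qquad K_i=\Lambda^{6i}K_0 .$$

Stage $i\in\{0,\dots,I\}$ uses a base network with weights $\hat W_l^i$ and activations $\hat h_l^i$, together with diagonal $0/1$ masks $D_l^i(x)$. These define maps that are affine in $\vartheta$:

$$H_0^i=x,\qquad Z_l^i=\hat W_l^iH_{l-1}^i+\big(W_l(\vartheta)-\hat W_l^i\big)\hat h_{l-1}^i,\qquad H_l^i=D_l^iZ_l^i. \tag{1}$$

For such a map $Z$ and an index $\alpha=(a,j)$, let $Z_\alpha(\vartheta)$ be its $j$-th coordinate on the input $x_a$. Let $u_\alpha$ be the gradient of $Z_\alpha$.

Stage $i$ also has a subspace $V_i$ of parameter space. With $P_i$ the projection onto $V_i^\perp$, define

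$$\Phi_i(Z)^2=\frac1m\sum_\alpha\big(s_i\|P_iu_\alpha\|-|Z_\alpha(\theta)|\big)_+^2,\qquad \varphi_{i,l}=\Phi_i(Z_l^i).$$

This potential weighs the neurons whose signs can be changed by noise of size $s_i$ outside $V_i$.

### 4.2 Subspace Selection

The masks $D_l^i$ will be read off at a *probe* $p_{i,l}$ near $\theta$. We call the probe *accurate* if $Z=Z_l^i$ satisfies

$$|Z_\alpha(p_{i,l})-Z_\alpha(\theta)|\le \tfrac18s_i\|P_iu_\alpha\|+\tau\qquad\text{for all }\alpha. \tag{2}$$

The next procedure enlarges the subspace between stages.

**Algorithm 1: SELECT$(i,l)$.**

1. Let $Z=Z_l^{i-1}$. Write $\gamma_\alpha(V)=\operatorname{dist}(u_\alpha,V)$ and $\gamma_\alpha=\gamma_\alpha(V_{i-1})$. Set
$$\mathcal A=\{\alpha:\ s_{i-1}\gamma_\alpha\ge8\tau,\ |Z_\alpha(p_{i-1,l})|\le s_{i-1}\gamma_\alpha/2\},\qquad w=\sum_{\alpha\in\mathcal A}\gamma_\alpha^2 .$$
2. For $V\supseteq V_{i-1}$, set
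$$\mathcal B(V)=\{\alpha\in\mathcal A:\ \gamma_\alpha(V)\ge\tau,\ |Z_\alpha(\theta)|\le s_i\gamma_\alpha(V)\},\qquad w(V)=\sum_{\alpha\in\mathcal B(V)}\gamma_\alpha(V)^2 .$$
For $\alpha\in\mathcal B(V)$, let $v_\alpha$ be the normalized projection of $u_\alpha$ onto $V^\perp$.
3. Start with $V=V_{i-1}$. While $w(V)>\eta w$, look for $\beta\in\mathcal B(V)$ with
$$\sum_{\alpha\in\mathcal B(V)}\gamma_\alpha(V)^2\langle v_\alpha,v_\beta\rangle^2\ge\frac{w(V)}{8\Lambda K_i}. \tag{3}$$
If one exists, record $\beta$ and add $u_\beta$ to $V$. Otherwise stop and declare the call *stuck*.
4. Return $V$.

**Lemma 1 (SELECT property).** The call records at most $9\Lambda^2K_i$ indices. Suppose that it is not stuck, that $p_{i-1,l}$ is accurate, and that $V_i$ contains the returned subspace. Then

$$\Phi_i(Z_l^{i-1})\le\Lambda^3\kappa^{-3/2}\varphi_{i-1,l}+8\tau\sqrt d .$$

(The proof is in Appendix B.2.)

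### 4.3 The SCRAP Algorithm

For each subspace $V$, fix a $(\tau/\Lambda)$-net of its ball of radius $\Lambda d$, with at most $e^{5\Lambda\dim V}$ points. All choices below follow fixed measurable rules.

**Algorithm 2: SCRAP$(\theta)$.** For $i=0,\dots,I$:

1. If $i=0$, set $V_0=\{0\}$. Otherwise let $V_i$ be the sum of the subspaces returned by SELECT$(i,l)$ for $1\le l<L$.
2. Draw copies $\tilde\theta_{i,l}=\theta+(s_i/\Lambda)\xi_{i,l}$ for $0\le l<L$, where the $\xi_{i,l}$ are fresh independent standard Gaussian vectors.
3. Take $\hat W_l^i=W_l(\tilde\theta_{i,0})$ as the base network.
4. For $l=1,\dots,L-1$, let $q_{i,l}$ be the net point of $V_i$ nearest to $(\mathrm{Id}-P_i)(\tilde\theta_{i,l}-\theta)$. Put $p_{i,l}=\tilde\theta_{i,l}-q_{i,l}$. Let $D_l^i$ select the positive coordinates of $Z_l^i(p_{i,l})$.

The output is the affine map $Z_L^I$.

The *message* consists of the recorded indices and the labels of the net points. The copies and the message determine all subspaces, probes, sets $\mathcal A$ and maps (1), without access to $\theta$ or $\theta^0$. The algorithm is only a proof device, and the learner does not run it.

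## 5 Generalization Analysis

### 5.1 Metric Entropy

Call a run of SCRAP *regular* if the following hold.

- **(R1)** Every layer block of every $\xi_{i,l}$ has spectral norm at most $\Lambda\sqrt d/4$.
- **(R2)** For all $i$, all $1\le l<L$ and all gradients $u_\alpha$ of $Z_l^i$, we have $|\langle u_\alpha,P_i\xi_{i,l}\rangle|\le\Lambda\|P_iu_\alpha\|/8$.
- **(R3)** No call of SELECT is stuck.

**Lemma 2 (Regularity).** With probability at least $1-e^{-K_0}$ over the initialization, the following holds for all admissible $\theta$ simultaneously: SCRAP$(\theta)$ is regular with probability at least $1/2$. (The proof is in Appendix B.3.)

**Lemma 3 (Accuracy).** On a regular run with admissible $\theta$, we have $\|f_{W(\theta)}-Z_L^I(\theta)\|_X\le\epsilon/4$. Moreover, every gradient of $Z_L^I$ has norm at most $C/\sqrt d$. (The proof is in Appendix B.4.)

**Theorem 2 (Metric entropy).** Under Assumption 1, fix $m$ points $X$ in the unit ball and $0<\epsilon\le\min\{1,\nu\}$. With probability at least $1-e^{-d}/m$,

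$$\ln\mathcal P_X(\epsilon)\le\frac{CR^2}{\epsilon^2}+\Gamma\Big(\frac{16dm}\epsilon\Big)\frac{dR^2}{\nu^{2/3}\epsilon^{4/3}} .$$

(The proof is in Appendix B.5.)

### 5.2 Sample Complexity

**Theorem 3 (Generalization).** Under Assumptions 1 and 2, let $0<\epsilon\le\min\{1,\nu\}$. Let the loss $\ell(\cdot,y)$ be $[0,1]$-valued and $(1/\epsilon)$-Lipschitz. With probability at least $1-\delta-e^{-d}$ over the initialization and $m$ i.i.d. examples, every $f\in\mathcal F$ satisfies

$$\mathbb E\,\ell(f(x),y)-\frac1m\sum_{a=1}^m\ell(f(x_a),y_a)\le\Gamma\Big(\frac{16dm}\epsilon\Big)R\sqrt{\frac{\epsilon^{-2}+d\nu^{-2/3}\epsilon^{-4/3}}m}+3\sqrt{\frac{\ln(2/\delta)}{2m}} .$$

(The proof is in Appendix B.6.)

**Remark 1 (Standard scale).** For $\epsilon=d^{-1/2}$, constant $\nu$ and $R\le\sqrt d$, a sample of size $R^2d^{5/3+o(1)}$ makes the gap an arbitrarily small constant. The bound is uniform over $\mathcal F$, so the trained weights may depend on the data and the initialization in any way.

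**Remark 2 (Tightness).** For $R=1$ and in the range of Theorem 1, the term $\epsilon^{-2}$ is dominated by the other term. Theorems 1 and 3 then match in $d$, $\epsilon$ and $\nu$, up to $d^{o(1)}$. We do not claim that the dependence on $R$ is optimal.

## 6 Conclusion

Random initialization of the trained layers makes the sample complexity of deep ReLU networks sublinear in the number of parameters. At the standard scale and constant distance from initialization, the worst-case exponent over the deterministic parts $A_l$ is exactly $5/3$.

Two questions remain open. The first is whether the exponent is smaller, perhaps $1$, when every layer is purely Gaussian. The second is the correct dependence on $R$ and on the depth.

## References

[1] S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.

[2] P. L. Bartlett, D. J. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.

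[3] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.

[4] G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. J. Funct. Anal., 1991.

[5] J. Briët, A. Naor, and O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. Electron. Res. Announc. Math. Sci., 2012.

[6] Y. Cao and Q. Gu. Generalization error bounds of gradient descent for learning over-parameterized deep ReLU networks. AAAI, 2020.

[7] M. Costa. Writing on dirty paper. IEEE Trans. Inform. Theory, 1983.

[8] A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. NeurIPS, 2019.

[9] A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. ALT, 2024.

[10] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.

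[11] N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

[12] D. Hsu, Z. Ji, M. Telgarsky, and L. Wang. Generalization bounds via distillation. ICLR, 2021.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] Y. Lei and Y. Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505, 2026.

[15] R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS, 2023.

[16] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.

[17] V. Nagarajan and J. Z. Kolter. Generalization in deep networks: The role of distance from initialization. arXiv:1901.01672, 2019.

[18] V. Nagarajan and J. Z. Kolter. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. ICLR, 2019.

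[19] B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.

[20] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. J. ACM, 2004.

[21] G. Vardi, O. Shamir, and N. Srebro. The sample complexity of one-hidden-layer neural networks. NeurIPS, 2022.

[22] S. Yekhanin. Locally decodable codes. Found. Trends Theor. Comput. Sci., 2012.

[23] A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

## Appendix A. Lower Bounds

For $\xi,z\in\mathbb F_2^b$, let $\chi_\xi(z)=(-1)^{\xi\cdot z}$. With $N=2^b$, the Hadamard transform $\hat c(\xi)=N^{-1/2}\sum_zc(z)\chi_\xi(z)$ is orthogonal and is its own inverse.

**Lemma 4 (A code with flat spectrum).** Let $Q$ be a power of two and $N=Q^h=2^b$, with $h\ge1$ and $b\le Q-2$. There are $M\ge N/(Qh^h)$ tuples $(a_{i,1},\dots,a_{i,Q})$ in $\mathbb F_2^b$ with the following property. For each $\sigma\in\{\pm1\}^M$, some $c:\mathbb F_2^b\to\{\pm1\}$ satisfies

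$$\prod_{r=1}^Qc(z+a_{i,r})=\sigma_i\quad\text{for all }z,i,\qquad\qquad \max_\xi|\hat c(\xi)|\le2\sqrt Q .$$

*Proof.* Identify $\mathbb F_2^b$ with $\mathbb F_Q^h$ as additive groups. The homogeneous polynomials of degree $Q-1$ in $h$ variables form a space of dimension

$$M=\binom{Q+h-2}{h-1}\ge Q^{h-1}/h^h.$$

Distinct such polynomials define distinct functions. Hence there are points $v_1,\dots,v_M$ at which their values can be prescribed freely. Let the $i$-th tuple list the points $tv_i$ for $t\in\mathbb F_Q$.

Let $\operatorname{Tr}:\mathbb F_Q\to\mathbb F_2$ be the trace. Choose a homogeneous $P$ of degree $Q-1$ with $(-1)^{\operatorname{Tr}P(v_i)}=\sigma_i$. Let $P'$ be any polynomial of degree at most $Q-2$. The sum $\sum_{t\in\mathbb F_Q}t^e$ equals $0$ for $0\le e\le Q-2$ and equals $1$ for $e=Q-1$. Therefore

$$\sum_t(P+P')(z+tv_i)=P(v_i),$$

and $c=(-1)^{\operatorname{Tr}(P+P')}$ has the first property.

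Now take $P'$ uniformly at random. By interpolation, the values of $c$ are $(Q-1)$-wise independent uniform signs. For the even integer $p=Q-2$, Khintchine's inequality gives $\mathbb E\,\hat c(\xi)^p\le p^{p/2}$. Thus $\mathbb P(|\hat c(\xi)|>2\sqrt Q)<2^{-p}\le1/N$, and a union bound finishes the proof. ∎

We also use the following identity for integers $0\le n\le Q$. It is checked from the value at $0$ and the successive slopes:

$$(-1)^n=\rho(n+1)-3\rho(n)+4\sum_{j=1}^{Q-1}(-1)^{j+1}\rho(n-j). \tag{4}$$

### A.1 Proof of Theorem 1

We take $L=6$. Larger depths follow by inserting identity layers after a ReLU.

Let $Q$ be the least power of two above $\exp\sqrt{\ln d\ln\ln d}$. Let $B\le(2\sqrt d)^{2/3}$ be a power of two, to be chosen in Step 4. Let $N=Q^h=2^b$ be the largest power of $Q$ with $NB\le d/Q^3$. For large $d$, Lemma 4 applies and $h^h\le Q$. Put

$$\omega=\frac\nu{B\sqrt d},\qquad t_0=2Q\omega,\qquad\lambda=\omega\sqrt N,\qquad k=\Big\lfloor\min\Big\{\frac d{Q^3},\frac1{Q^4\lambda^2}\Big\}\Big\rfloor .$$

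**(Step 1.) The inputs.** For $g\le k$ and $i\le M$, let

$$x_{g,i}=\tfrac12\Big(\mathbf e_g,\ (Qb)^{-1/2}(a_{i,1},\dots,a_{i,Q}),\ 1\Big),$$

padded with zeros. Here $\mathbf e_g\in\mathbb R^k$ is a basis vector, and the $a_{i,r}$ are written as $0/1$ vectors. These points lie in the unit ball. Call the last $Qb+1$ displayed coordinates *auxiliary*.

Given labels $\sigma_{g,i}$, let $c_g$ be the codeword of Lemma 4 for $(\sigma_{g,i})_i$. Define the values to be stored by

$$v_g(\xi)=\omega\big(Q+\hat c_g(\xi)\big)\in[0,t_0].$$

**(Step 2.) The trained layer.** We use $Qb+1$ auxiliary neurons, and $N$ blocks of $B$ storage neurons indexed by $\xi$. All other neurons keep their initial weights and have zero outgoing weights.

Within the rows and columns in use, set to zero every entry that lies in an auxiliary row or column. Then give each auxiliary neuron one weight, so that these neurons output $Q^{-3}$ times the bits of the $a_{i,r}$, and the constant $Q^{-3}$. The new weights have squared Frobenius norm $O(Q^{-2})$. The erased weights have expected squared norm at most

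$$\frac{\nu^2}d(Qb+1)(NB+Qb+1+k)=O(1/Q).$$

On the input $x_{g,i}$, the pre-activations of a storage block now depend only on column $g$. They are $B$ independent centered Gaussians $\zeta_j$ with standard deviation $B\omega/2$. Change column $g$ so that, in block $\xi$:

- the pre-activation nearest to zero becomes $v_g(\xi)$;
- every other pre-activation in $(0,2t_0)$ becomes $0$.

The squared change of the weights in this block and column is at most

$$4\Big(\min_j|\zeta_j|+t_0\Big)^2+16t_0^2\,\#\{j:0<\zeta_j<2t_0\}. \tag{5}$$

This bound does not depend on the labels. A standard Gaussian exceeds $u$ in absolute value with probability at most $e^{-u/2}$, so $\mathbb E\min_j\zeta_j^2=O(\omega^2)$. The count in (5) has expectation $O(Q)$. Hence the sum of (5) over all $g$ and $\xi$ has expectation $O(kNQ^3\omega^2)=O(1/Q)$.

By Markov's inequality, with probability $1-O(1/Q)$ we have $\|W_1-W_1^0\|_F\le1$ for all labelings simultaneously. Also $\|G_1\|\le3\sqrt d$ except with probability $e^{-d/2}$. On these events $\|W_1\|\le7$.

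**(Step 3.) The frozen layers.** Each hidden layer carries the constant neuron forward, which supplies the biases used below. Consider the input $x_{g,i}$.

*Layer 2.* For each storage pre-activation $\zeta$, compute $\rho(\zeta)$, $\rho(\zeta-t_0)$ and $\rho(\zeta-2t_0)$ from $\rho(\zeta)$. The combination

$$T(\zeta)=\rho(\zeta)-2\rho(\zeta-t_0)+\rho(\zeta-2t_0)$$

equals $\zeta$ on $[0,t_0]$ and vanishes outside $(0,2t_0)$. So the vector of $T$-values in block $\xi$ has one entry equal to $v_g(\xi)$, and all other entries are zero.

For each pair $(r,\xi)$, also apply (4), scaled by $\omega$, to the integer inner product of $\xi$ and $a_{i,r}$. This makes $\omega\chi_\xi(a_{i,r})$ a linear function of layer 2.

*Layer 3.* Apply the orthogonal Hadamard matrix of order $B$ to each block of $T$-values, and compute $\rho(\pm\,\cdot)$ of each coordinate. Every coordinate has absolute value $v_g(\xi)/\sqrt B$. Hence $B^{-1/2}$ times the sum of these $2B$ neurons equals $v_g(\xi)$. Also carry forward the nonnegative values $\omega(1+\chi_\xi(a_{i,r}))$.

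*Layer 4.* For each $(r,\xi)$, compute the two neurons

$$\rho\big(\pm(\omega\hat c_g(\xi)+\omega Q\chi_\xi(a_{i,r}))\big).$$

Since $|\hat c_g|\le Q$, their sum is $\omega Q+\omega\chi_\xi(a_{i,r})\hat c_g(\xi)$.

*Layer 5.* Subtract $\omega Q$ and apply the Hadamard transform in $\xi$. This linear operation gives $\omega c_g(z+a_{i,r})$ for all $z$ and $r$. For each $z$, apply (4), scaled by $\omega$, to

$$n(z)=\tfrac12\sum_r\big(1-c_g(z+a_{i,r})\big).$$

*Layer 6.* Output $N^{-1/2}\sum_z\omega(-1)^{n(z)}$. By Lemma 4, this equals $\lambda\sigma_{g,i}$.

Every layer uses at most $3NB+Q(Q+1)N+1\le d$ neurons. Apart from the columns that read auxiliary neurons, each frozen matrix is a bounded sum of bounded products of three kinds of matrices:

- orthogonal matrices;
- normalized sums over disjoint blocks;
- matrices with $Q^{O(1)}$ nonzero entries per row and column, each of size $Q^{O(1)}$.

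The auxiliary columns have one entry that carries the constant, and at most $NBQ^{O(1)}$ other nonzero entries, each of size at most $\omega Q^{O(1)}$. Since $\omega^2NB\le4$, they have Frobenius norm $Q^{O(1)}$.

The product of the five spectral norms is therefore at most $Q^{C_0}$ for an absolute constant $C_0$. Normalize each of the five matrices to have norm one. By homogeneity, the margin is at least $\lambda Q^{-C_0}$. These matrices depend on neither $G_1$ nor the labels.

**(Step 4.) Choice of $B$.** The definition of $N$ gives

$$\nu B^{-3/2}Q^{-2}\le\lambda\le\nu B^{-3/2}.$$

Take the largest power of two $B$ with $\nu B^{-3/2}\ge\epsilon Q^{C_0+2}$. Since $\epsilon\le\nu/\Gamma(d)$, it exists if the constant in $\Gamma$ is large enough. It satisfies $B\le(\nu/\epsilon)^{2/3}\le(2\sqrt d)^{2/3}$, and

$$\epsilon Q^{C_0}\le\lambda\le3\epsilon Q^{C_0+2}.$$

So the margin is at least $\epsilon$. The bounds $d^{-1/2}\le\epsilon\le2/\Gamma(d)$ give $k\ge1$ and $k\ge\epsilon^{-2}Q^{-O(1)}$. Finally,

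$$M\ge N/Q^2\ge d(\epsilon/\nu)^{2/3}Q^{-6}.$$

Hence $kM\ge d\nu^{-2/3}\epsilon^{-4/3}Q^{-O(1)}$. ∎

## Appendix B. Upper Bounds

### B.1 Useful Notations and Lemmas

We take $\Lambda_0$ large enough that $\Lambda$ exceeds the constants $C$ in the estimates below, that $\kappa\ge\Lambda^{10}$, and that $\kappa^{8L+2}\le e^\Lambda$. The minimality of $I$ gives

$$1\le I\le2\sqrt{\Lambda/\ln\Lambda},\qquad\Lambda^I\le\kappa^2,\qquad e_I\ge\epsilon\kappa^{-8L-2}\ge\tau\sqrt d. \tag{6}$$

We also have $e_i\le s_i\le2$ and $s_i^2\le2e_i$.

For an affine map $Z$, define the seminorm

$$[Z]_i^2=\frac1m\sum_\alpha\big(Z_\alpha(\theta)^2+s_i^2\|P_iu_\alpha\|^2\big).$$

It satisfies $[YZ]_i\le\|Y\|\,[Z]_i$ for every matrix $Y$, and masks do not increase it. Moreover,

$$|\Phi_i(Z)-\Phi_i(Z')|\le\sqrt2\,[Z-Z']_i. \tag{7}$$

**Lemma 5 (Basic estimates).** Let $\theta$ be admissible and assume (R1) at stage $i$. Then, on every sample point,

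$$\|\hat W_l^i-W_l\|\le s_i,\qquad\|\hat h_l^i\|\le C,\qquad\|h_l-\hat h_l^i\|\le Cs_i .$$

The Jacobians of $Z_l^i$ and $H_l^i$ have spectral norm at most $C/\sqrt d$ and Frobenius norm at most $C$. In particular, $\varphi_{i,l}\le Cs_i$. If (R2) also holds, all probes of stage $i$ are accurate.

*Proof.* Condition (R1) gives $\|\hat W_l^i-W_l\|\le s_i/4$, so $\|\hat W_l^i\|\le S+1$. The bounds on the activations follow by induction on $l$.

The linear part of $\vartheta\mapsto W_l(\vartheta)v$ has norm at most $\|v\|/\sqrt d$. Induction in (1) then gives the spectral bound on the Jacobians. They have at most $d$ rows, which gives the Frobenius bound.

By (R1), $\|\tilde\theta_{i,l}-\theta\|\le\Lambda d$. So $p_{i,l}-\theta$ differs from $(s_i/\Lambda)P_i\xi_{i,l}$ by a vector of norm at most $\tau/\Lambda$. Since $\|u_\alpha\|\le\Lambda$, condition (R2) gives (2). ∎

### B.2 Proof of Lemma 1

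Adding $u_\beta$ to $V$ lowers $\gamma_\alpha(V)^2$ by $\gamma_\alpha(V)^2\langle v_\alpha,v_\beta\rangle^2$, and it can only shrink $\mathcal B(V)$. By (3), each step multiplies $w(V)$ by at most $1-1/(8\Lambda K_i)$. Initially $w(V)\le w$, and $\ln(1/\eta)\le\Lambda$. So there are at most $9\Lambda^2K_i$ steps.

If $s_{i-1}\gamma_\alpha\ge8\tau$, then (2) bounds the probe error by $s_{i-1}\gamma_\alpha/4$. Every $\alpha\in\mathcal A$ therefore has $|Z_\alpha(\theta)|\le\frac34s_{i-1}\gamma_\alpha$. This gives

$$s_{i-1}^2w\le16m\,\varphi_{i-1,l}^2 .$$

Let $V$ be the returned subspace. Since $V_i\supseteq V$, an index contributes to $\Phi_i(Z_l^{i-1})$ only if $|Z_\alpha(\theta)|\le s_i\gamma_\alpha(V)$, and its term is at most $s_i^2\gamma_\alpha(V)^2$. For such an index there are two cases.

- If $s_{i-1}\gamma_\alpha<8\tau$ or $\gamma_\alpha(V)<\tau$, its term is at most $64\tau^2$.
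- Otherwise $|Z_\alpha(p_{i-1,l})|\le s_i\gamma_\alpha+s_{i-1}\gamma_\alpha/4\le s_{i-1}\gamma_\alpha/2$, so $\alpha\in\mathcal B(V)$.

The call is not stuck, so $w(V)\le\eta w$. Hence

$$\Phi_i(Z_l^{i-1})^2\le s_i^2\eta w/m+64\tau^2d\le16\Lambda^5\kappa^{-3}\varphi_{i-1,l}^2+64\tau^2d .$$

Taking square roots proves the lemma. ∎

**Number of messages.** Stage $i$ records at most $9L\Lambda^2K_i$ indices, each from a set of size $md\le e^\Lambda$. It follows that $\dim V_i\le\Lambda^3K_i$, so each net has at most $\exp(5\Lambda^4K_i)$ points. Therefore

$$\ln\#\{\text{possible messages through stage }i\}\le\Lambda^5K_i. \tag{8}$$

### B.3 Proof of Lemma 2

Let $\mathbb P_\theta$ be the law of all the copies when the input is $\theta$. For admissible $\theta$, the Gaussian likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_{\theta^0}$ has second moment

$$\exp\Big(\sum_{i=0}^IL\Lambda^2\|\theta-\theta^0\|^2/s_i^2\Big)\le e^{K_0}.$$

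By Cauchy–Schwarz, every event $E$ of the copies satisfies

$$\mathbb P_\theta(E)^2\le e^{K_0}\,\mathbb P_{\theta^0}(E). \tag{9}$$

We construct one event that is very unlikely under $\mathbb P_{\theta^0}$, and we show that a stuck call usually causes it.

**(Step 1.) The event.** Fix $i\ge1$, a hidden layer $l$, and a message through stage $i-1$. Together with the copies from stages before $i$, these determine $Z=Z_l^{i-1}$, the set $\mathcal A$, and the distribution $\mu(\alpha)=\gamma_\alpha^2/w$ on $\mathcal A$. Write

$$K=K_i,\qquad K'=\lceil K-K/\Lambda\rceil,\qquad \mathcal C=\{\tau2^j:0\le j<6\Lambda\}.$$

For a tuple $(\alpha_1,\dots,\alpha_K)\in\mathcal A^K$ and $c\in\mathcal C^K$, write

$$\big(Z_{\alpha_r}(\vartheta)/c_r\big)_{r\le K}=J\vartheta+b.$$

Suppose that $J$ has at least $K'$ singular values of size at least $1/2$. Let $\Pi$ project onto its top $K'$ right singular vectors. By the singular value decomposition, there is a point $\vartheta^\circ$ in the range of $\Pi$, depending only on $(J,b)$, such that

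$$\|\Pi\vartheta-\vartheta^\circ\|\le2\|J\vartheta+b\|\qquad\text{for all }\vartheta. \tag{10}$$

Say that the tuple *pins* a point $\vartheta$ if $\|\Pi\vartheta-\vartheta^\circ\|\le5s_i\sqrt K$ for some such $c$. Let $\Psi$ be the $\mu^{\otimes K}$-measure of the tuples that pin $\tilde\theta_{i,0}$. Put $\Psi=0$ if $\mathcal A$ is empty.

Let $\mathcal E$ be the event that $\Psi\ge\eta^{K_i}/4$ for some $i$, some $l$ and some message. This event depends only on the copies.

**(Step 2.) The event is unlikely at initialization.** Draw $\theta^0\sim N(0,\nu^2\mathrm{Id})$, and draw the copies from $\mathbb P_{\theta^0}$. Given the copies from stages before $i$, the vector $\tilde\theta_{i,0}$ is Gaussian with covariance $\varsigma^2\mathrm{Id}$, where

$$\varsigma^{-2}\le\nu^{-2}+L\Lambda^2\sum_{i'<i}s_{i'}^{-2}\le\Lambda^4/s_{i-1}^2 .$$

A ball of radius $r$ in dimension $K'$ has volume at most $(2\pi e\,r^2/K')^{K'/2}$. Bound the Gaussian density by its maximum. For a fixed tuple and a fixed $c$, the probability of pinning is then at most

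$$(12\Lambda^2/\kappa)^{K'}\le(33\Lambda^2/\kappa)^K ,$$

where we used $\kappa^{1/\Lambda}\le e$.

Summing over $c$ gives $\mathbb E\Psi\le(\Lambda^4/\kappa)^K$. Hence $\mathbb P(\Psi\ge\eta^K/4)\le4\Lambda^{-K}$. By (8), there are at most $e^{K_i}$ messages through stage $i-1$, so

$$\mathbb E_{\theta^0}\mathbb P_{\theta^0}(\mathcal E)\le\sum_{i=1}^I4L(e/\Lambda)^{K_i}\le e^{-4K_0}.$$

By Markov's inequality, $\mathbb P_{\theta^0}(\mathcal E)\le e^{-3K_0}$ with probability at least $1-e^{-K_0}$ over $\theta^0$. Fix such an initialization. Then (9) gives

$$\mathbb P_\theta(\mathcal E)\le e^{-K_0}\qquad\text{for every admissible }\theta. \tag{11}$$

**(Step 3.) A stuck call usually causes the event.** Fix an admissible $\theta$ and condition on the stages before $i$. Suppose that (R1) holds at stage $i-1$, and that SELECT$(i,l)$ is stuck at the subspace $V$. Define

$$\mu_V(\alpha)=\gamma_\alpha(V)^2/w(V)\qquad\text{for }\alpha\in\mathcal B(V).$$

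Since $w(V)>\eta w$, we have $\mu_V\le\mu/\eta$.

Draw $K$ independent indices from $\mu_V$, and let $\Sigma$ be the Gram matrix of the unit vectors $v_{\alpha_r}$. Condition (3) fails for every $\beta\in\mathcal B(V)$, so

$$\mathbb E\|\Sigma-\mathrm{Id}\|_F^2\le K/(8\Lambda).$$

Call a tuple in $\mathcal B(V)^K$ *good* if $\|\Sigma-\mathrm{Id}\|_F^2\le K/(4\Lambda)$. Good tuples have $\mu_V^{\otimes K}$-measure at least $1/2$, and hence $\mu^{\otimes K}$-measure at least $\eta^K/2$. For a good tuple, at most $K/\Lambda$ eigenvalues of $\Sigma$ are below $1/2$.

For such a tuple, choose $c_r\in\mathcal C$ with $c_r\le\gamma_{\alpha_r}(V)<2c_r$. This is possible because $\tau\le\gamma_{\alpha_r}(V)\le\Lambda$. The rows of $J$, projected onto $V^\perp$, are the vectors $v_{\alpha_r}$ multiplied by factors of at least one. So $J$ has at least $K'$ singular values of size at least $1/2$.

The definition of $\mathcal B(V)$ gives $\|J\theta+b\|\le2s_i\sqrt K$. By (10), $\|\Pi\theta-\vartheta^\circ\|\le4s_i\sqrt K$.

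The noise $\xi_{i,0}$ is independent of all these objects, and

$$\mathbb E\|\Pi(\tilde\theta_{i,0}-\theta)\|^2\le s_i^2K/\Lambda^2.$$

So each good tuple fails to pin $\tilde\theta_{i,0}$ with probability at most $\Lambda^{-2}$. By Markov's inequality, except with probability $2\Lambda^{-2}$, the good tuples that pin it carry at least half of the $\mu^{\otimes K}$-measure of all good tuples. In that case $\Psi\ge\eta^K/4$, and $\mathcal E$ occurs.

**(Step 4.) Conclusion.** A standard Gaussian matrix with at most $d$ rows and columns has norm above $2\sqrt d+u$ with probability at most $e^{-u^2/2}$. So each block violates (R1) with probability at most $e^{-\Lambda^2/128}$.

The projection $P_i$ and the gradients of $Z_l^i$ are independent of $\xi_{i,l}$, because $Z_l^i$ uses only the masks of layers below $l$. So each inequality in (R2) fails with probability at most $2e^{-\Lambda^2/128}$. Together, (R1) and (R2) comprise at most $e^{2\Lambda}$ conditions.

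Combining these bounds with Step 3 and (11), the run fails to be regular with probability at most

$$2e^{2\Lambda-\Lambda^2/128}+2IL\Lambda^{-2}+e^{-K_0}\le\tfrac12 .\qquad∎$$

### B.4 Proof of Lemma 3

The gradient bound is part of Lemma 5. We prove the error bound in three steps.

**(Step 1.) Error at one stage.** Suppose that a mask entry gives the wrong value of the ReLU on a coordinate $z=Z_\alpha(\theta)$ of $Z_l^i$. Write $r=s_i\|P_iu_\alpha\|$. By (2), $|z|\le r/8+\tau$, and hence $|z|\le(r-|z|)_++2\tau$. With (6), this gives

$$\|H_l^i(\theta)-\rho(Z_l^i(\theta))\|_X\le\varphi_{i,l}+2e_i. \tag{12}$$

From (1),

$$z_l-Z_l^i(\theta)=\hat W_l^i\big(h_{l-1}-H_{l-1}^i(\theta)\big)+(W_l-\hat W_l^i)(h_{l-1}-\hat h_{l-1}^i).$$

By Lemma 5, the last term has norm at most $Cs_i^2\le Ce_i$. Induction on $l$, using (12), gives

$$\|z_l-Z_l^i(\theta)\|_X\le C\Big(e_i+\sum_{l'<l}\varphi_{i,l'}\Big). \tag{13}$$

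Together with (12) and Lemma 5, this also gives $\|H_l^i(\theta)-\hat h_l^i\|_X\le Cs_i$.

**(Step 2.) Comparison of consecutive stages.** For $i\ge1$, let $\delta_{i,l}=[Z_l^i-Z_l^{i-1}]_i$. Note that $\delta_{i,1}=0$. Expanding (1) gives

$$\begin{aligned}Z_l^i-Z_l^{i-1}={}&\hat W_l^i(H_{l-1}^i-H_{l-1}^{i-1})+(\hat W_l^i-\hat W_l^{i-1})(H_{l-1}^{i-1}-\hat h_{l-1}^{i-1})\\&+(W_l(\vartheta)-\hat W_l^i)(\hat h_{l-1}^i-\hat h_{l-1}^{i-1}).\end{aligned}$$

In the second term, the matrix has norm at most $2s_{i-1}$, and the affine map has seminorm at most $Cs_{i-1}$. In the third term, the vector $v=\hat h_{l-1}^i-\hat h_{l-1}^{i-1}$ has norm at most $Cs_{i-1}$. The value of that term at $\theta$ has norm at most $s_i\|v\|$, and its Jacobian has Frobenius norm at most $\|v\|$. Both terms therefore have seminorm at most $Cs_{i-1}^2$, and

$$\delta_{i,l}\le C[H_{l-1}^i-H_{l-1}^{i-1}]_i+Ce_{i-1}. \tag{14}$$

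Next, drop the layer index and write

$$H^i-H^{i-1}=D^i(Z^i-Z^{i-1})+(D^i-D^{i-1})Z^{i-1}.$$

The first summand has seminorm at most $\delta_{i,l}$. For the second, put $z=Z^i(\theta)$ and $z'=Z^{i-1}(\theta)$. Then

$$(D^i-D^{i-1})z'=D^i(z'-z)+(D^iz-\rho(z))+(\rho(z)-\rho(z'))+(\rho(z')-D^{i-1}z').$$

Applying (12) at both stages bounds its value part:

$$r_0:=\|(D^i-D^{i-1})z'\|_X\le2\delta_{i,l}+\varphi_{i,l}+\varphi_{i-1,l}+4e_{i-1}.$$

For its gradient part, the inclusion $V_i\supseteq V_{i-1}$ shows that each gradient $u_\alpha$ of $Z^{i-1}$ satisfies

$$s_i\|P_iu_\alpha\|\le|z'_\alpha|+\big(s_{i-1}\|P_{i-1}u_\alpha\|-|z'_\alpha|\big)_+ .$$

Taking the Euclidean norm over the indices where the masks differ, and dividing by $\sqrt m$, bounds the gradient part by $r_0+\varphi_{i-1,l}$. Hence

$$[H_l^i-H_l^{i-1}]_i\le C(\delta_{i,l}+\varphi_{i,l}+\varphi_{i-1,l}+e_{i-1}).$$

With (14), induction on $l$ yields

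$$\delta_{i,l}\le C\Big(e_{i-1}+\sum_{l'<l}(\varphi_{i,l'}+\varphi_{i-1,l'})\Big). \tag{15}$$

Only layers strictly below $l$ appear on the right.

**(Step 3.) Solving the recursion.** Put $a_{i,l}=\varphi_{i,l}/e_i$. Let $b_l$ be the maximum of $1$ and all $a_{i,l'}$ with $i\le I$ and $l'\le l$, so that $b_0=1$.

Lemma 5 gives $a_{0,l}\le\Lambda$. By (7),

$$\varphi_{i,l}\le\Phi_i(Z_l^{i-1})+\sqrt2\,\delta_{i,l}.$$

Apply Lemma 1 and (15), and use $e_{i-1}=\kappa^{3/2}e_i$. This gives

$$a_{i,l}\le\Lambda^3a_{i-1,l}+\Lambda\kappa^{3/2}b_{l-1}.$$

Iterating over $i$ and using (6), we obtain

$$b_l\le(I+1)\Lambda^{3I+1}\kappa^{3/2}b_{l-1}\le\kappa^8b_{l-1}.$$

So $b_{L-1}\le\kappa^{8(L-1)}$. Finally, (13) with $i=I$ and $l=L$ bounds the output error by $\kappa^{8L}e_I\le\epsilon/4$. ∎

### B.5 Proof of Theorem 2

Fix an initialization for which the conclusion of Lemma 2 holds. Since $K_0\ge\Lambda^3d/4\ge d+\ln m$, the excluded probability is at most $e^{-d}/m$.

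Let $\theta_1,\dots,\theta_P$ be admissible vectors whose networks have pairwise distances above $\epsilon$. Let $E_p$ be the event that the copies, together with some message, determine an affine output map $Z$ such that:

- every gradient of $Z$ has norm at most $C/\sqrt d$;
- $\|f_{W(\theta_p)}-Z(\theta_p)\|_X\le\epsilon/4$.

Lemmas 2 and 3 give $\mathbb P_{\theta_p}(E_p)\ge1/2$. By (9), $\mathbb P_{\theta^0}(E_p)\ge e^{-K_0}/4$.

Now fix the copies and one message, with output $Z$ satisfying the gradient bound. Consider the indices $p$ for which $Z$ also satisfies the error bound. The vectors $m^{-1/2}(Z(x_a;\theta_p))_{a\le m}$ for these indices are $\epsilon/2$-separated. They lie in an affine image of the ball of radius $\sqrt dR$, and this image has Gaussian width at most

$$\sqrt dR\,\Big(\frac1m\sum_a\|\nabla Z(x_a;\cdot)\|^2\Big)^{1/2}\le CR.$$

Sudakov's inequality [13] states that an $r$-separated set of Gaussian width $w$ has log-cardinality $O(w^2/r^2)$. So there are at most $\exp(CR^2/\epsilon^2)$ such indices.

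By (8), every outcome of the copies therefore lies in at most $\exp(\Lambda^5K_I+CR^2/\epsilon^2)$ of the events $E_p$. Taking the expectation under $\mathbb P_{\theta^0}$ gives

$$\ln P\le\ln4+K_0+\Lambda^5K_I+CR^2/\epsilon^2 .$$

Finally, $s_I^2=\nu^{2/3}e_I^{4/3}$. By (6), the first three terms sum to at most $\kappa^{O(L)}dR^2\nu^{-2/3}\epsilon^{-4/3}$, and $\kappa^{O(L)}\le\Gamma(16dm/\epsilon)$. ∎

### B.6 Proof of Theorem 3

Let $\widehat{\mathfrak R}$ be the empirical Rademacher complexity of the loss class. For each fixed initialization, the standard Rademacher bound [16, Theorem 3.3] shows that, with probability at least $1-\delta$, the gap is uniformly at most

$$2\widehat{\mathfrak R}+3\sqrt{\ln(2/\delta)/(2m)}.$$

Let $j_0=\lceil\log_2\sqrt m\rceil$. Condition on the sample, which is independent of the initialization. Apply Theorem 2 at the $j_0+1\le m$ radii $2^{-j}\epsilon$, for $0\le j\le j_0$. All these bounds hold together except with probability $e^{-d}$.

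A cover of $\mathcal F$ at radius $2^{-j}\epsilon$ gives a cover of the loss class at radius $2^{-j}$. Dudley's chaining bound [13] therefore gives

$$\widehat{\mathfrak R}\le C2^{-j_0}+\frac C{\sqrt m}\sum_{j=0}^{j_0}2^{-j}\sqrt{\ln\mathcal P_X(2^{-j}\epsilon)} .$$

The first entropy term contributes at most $C(j_0+1)R/(\epsilon\sqrt m)$. The second contributes at most

$$\Gamma(16dm/\epsilon)\,R\sqrt{d\nu^{-2/3}\epsilon^{-4/3}/m}\ \sum_{j\ge0}2^{-j/3}.$$

Absorbing $j_0+1$ and the constants into $\Gamma$ proves the theorem. ∎
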